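# The Size of Best Responses to Random Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated game, an opponent with $n$ states always admits a best response with at most $n$ states. We study how far this bound can be lowered when the opponent is a uniformly random automaton. The stage game is fixed, with $a\ge2$ actions for the agent and $b\ge2$ for the opponent. The agent knows the opponent and plays deterministically.

For the limit-of-the-means utility there is a sharp threshold at $\ln n/(2(b-1)\ln\ln n)$ states. With high probability, no automaton below the threshold beats the best constant action by more than a fixed $\varepsilon$, and some automaton just above it is within $\varepsilon$ of a best response. For the discount factor $1-n^{-\beta}$, the factor $1/2$ becomes $\max(1-\beta,1/2)$. For strategies that see only a window of recent joint moves, the same jump occurs at width $(1+o(1))\log_{ab}\ln n$.

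We also treat exact best responses for the limit of the means, in a class of games that includes the Prisoner's Dilemma. With an explicit limiting probability strictly between 0 and 1, their minimum size is asymptotic to the threshold. Otherwise it is at least $(\ln n)^{2-o(1)}$.

## 1 Introduction

An agent that holds a model of its opponent still has to turn the model into a strategy. Carmel and Markovitch [1998] study agents whose models are finite automata. Their Theorem 1, based on [Papadimitriou and Tsitsiklis, 1987], computes in polynomial time a best response that is no larger than the model (see also [Gilboa, 1988]). They test their agent on randomly generated automata, and compare it with a Q-learner that sees a window of recent moves.

In the worst case the size bound has the right order, since an opponent can demand a long password while giving no signal. Optimizing under a bound on the number of states is NP-complete [Papadimitriou, 1992]. Neither fact says what happens for the random opponents of the experiments. How many states does it take to exploit such an opponent? How wide must a window be?

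We show that both questions have an all-or-nothing answer for a patient deterministic agent. In the Prisoner's Dilemma with the limit-of-the-means utility, the following hold with high probability for all fixed $\varepsilon,\eta>0$.

- No automaton with $(\frac12-\eta)\ln n/\ln\ln n$ states earns more than $3+\varepsilon$, even if it is designed with full knowledge of the opponent. Constant defection already earns $3-\varepsilon$.
- Some automaton with $(\frac12+\eta)\ln n/\ln\ln n$ states is within $\varepsilon$ of the best-response payoff, which exceeds $4.4$.
- Window strategies make the same jump at width $(\frac12+o(1))\log_2\ln n$.

The loss of $\varepsilon$ cannot be removed. With probability bounded away from zero, an exact best response needs at least $(\ln n)^{2-o(1)}$ states.

The factor $1/2$ in the number of states comes from the birthday paradox. A good strategy must bring the opponent to a profitable cycle. To reach a prescribed state quickly, one has to choose among about $n$ strategies. A patient agent can instead wander for almost $\sqrt n$ stages before the play repeats itself, so about $\sqrt n$ strategies are enough.

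Earlier work on bounded complexity mostly concerns a random strategy whose realization is hidden from the agent [Lehrer, 1988, Ben-Porath, 1993], or best responses to all strategies in a class [Levínský *et al.*, 2020]. Random automata have logarithmic diameter [Addario-Berry *et al.*, 2020], so a short reachable cycle can be played with $O(\ln n)$ states by storing a route to it. We know of no smaller bound for our problem, and of no earlier lower bound.

Two lines of work are closest in technique. Mathieu and Wilson [2013] show that the minimum mean cycle of a randomly weighted complete graph has either bounded length or length at least about $\ln^2n$, and Ding *et al.* [2015] sharpen the second case. Section 5 adapts this dichotomy to automata and turns it into a bound on states. Chapuy and Perarnau [2023] synchronize a random automaton by a second-moment argument over short words that are repeated about $\sqrt n$ times. Section 4 follows a similar plan with controllers that react to the outputs.

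Section 2 fixes the model. Section 3 proves the lower bounds and Section 4 the matching constructions. Section 5 treats exact best responses, and Section 6 concludes.

## 2 A framework for playing against random opponents

The agent has an action set $A$ of size $a\ge2$, and the opponent has an action set $B$ of size $b\ge2$. The agent's payoff is $u:A\times B\to\mathbb R$. In the proofs we scale $u$ into $[0,1]$. The game is fixed, and *with high probability* (whp) means with probability tending to 1 as $n\to\infty$.

**Definition 1** *A* random opponent *$M$ has states $1,\dots,n$ and initial state $q_0=1$. Its transitions $\delta(q,x)$, for $x\in A$, and its outputs $F(q)\in B$ are independent and uniform. At stage $t$ it plays $y_t=F(q_t)$, the agent simultaneously plays $x_t$, and $q_{t+1}=\delta(q_t,x_t)$.*

An *automaton* for the agent is a deterministic Moore machine with inputs in $B$ and outputs in $A$. A *window strategy* of width $w$ chooses $x_t$ as a function of the last $\min(t,w)$ joint moves.

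**Definition 2** *For $0<\beta<\infty$, let $\gamma=1-n^{-\beta}$ and $U^\beta=(1-\gamma)\sum_t\gamma^tu(x_t,y_t)$. Let $U^\infty=\liminf S_t/t$, where $S_t$ is the sum of the first $t$ payoffs. The best value of $U^\beta$ against $M$, over all strategies, is $\mathrm{Opt}^\beta$.*

Summation by parts gives $U^\beta=(1-\gamma)^2\sum_{t\ge1}\gamma^{t-1}S_t$ for finite $\beta$. Hence, with $n^{-\infty}=0$,

$$S_t\le vt+c\ \text{ for all } t\quad\Longrightarrow\quad U^\beta\le v+cn^{-\beta},\tag{1}$$

and likewise with both inequalities reversed.

We view $M$ as a graph. The edge $(q,x)$ goes from its tail $q$ to its head $\delta(q,x)$ and has label $(x,F(q))$. A *word* is a sequence of labels, and its *mean* is its average payoff. Paths and cycles are always simple. Every walk splits into cycles and one path, so $\mathrm{Opt}^\infty$ is the largest mean of a reachable cycle.

A given word of length $k$ labels, in expectation, at most $nb^{-k}$ paths and at most $b^{-k}$ cycles with a marked start. If a set $\mathcal W$ of such words is closed under rotation, then

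$$\mathbb E[\text{number of cycles labelled from }\mathcal W]=\frac{n(n-1)\cdots(n-k+1)}{n^k}\cdot\frac{|\mathcal W|}{kb^k}.\tag{2}$$

We write $c_k(v)$ for $|\mathcal W|/(kb^k)$ when $\mathcal W$ consists of all words of length $k$ with mean at least $v$.

**Definition 3** *The* blind value *and the* entropy value *of the game are*

$$v_0=\max_{x\in A}\frac1b\sum_{y\in B}u(x,y),\qquad v^*=\max\{\mathbb E_\pi u: H(\pi)\ge\ln b\},$$

*where $\pi$ ranges over distributions on $A\times B$ and $H$ is entropy in nats.*

For example, the Prisoner's Dilemma with payoffs $5,3,1,0$ has $v_0=3$ and $v^*\approx4.42$.

Throughout we fix $\beta\in(0,\infty]$ and $\varepsilon,\eta\in(0,1)$, and put

$$\kappa=\max(1-\beta,\tfrac12),\qquad s^*=\frac{\kappa\ln n}{(b-1)\ln\ln n},\qquad w^*=\log_{ab}\ln n .$$

## 3 Bounding the payoff of small strategies

The strategies in the following theorem may be chosen after $M$ is known.

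**Theorem 1** *With high probability, every automaton with at most $(1-\eta)s^*$ states, and every window strategy of width at most $w^*-1$, has $U^\beta\le v_0+\varepsilon$. Moreover, whp a constant action has $U^\beta\ge v_0-\varepsilon$.*

The proof rests on an estimate for a single strategy.

**Lemma 2** *A fixed automaton with at most $\ln n$ states has $U^\beta>v_0+\varepsilon$ with probability at most $n^{-\kappa}(\ln n)^{O(1)}$, uniformly in the automaton.*

**Proof.** Reveal $M$ as the play needs it. Let $e_1,e_2,\dots$ be the distinct edges played, in order of first use. Given the past, the head of $e_i$ is uniform. Put
$$N=\lceil n^{1-\kappa}\ln^3n\rceil,\qquad K=\lceil\ln^7n\rceil,\qquad J=\ln^2n,$$
and let $\Gamma$ be the graph of the edges $e_i$ with $i\le N$. We first discard three events, each of probability $O(1/n)$.

*Leaving $\Gamma$.* The first $N$ stages lie in $\Gamma$. For $\beta>1/2$ we may assume that all stages do. Indeed, if $e_{N+1}$ exists, the pairs of states reached just after the first uses of $e_1,\dots,e_N$ are distinct, because a repeated pair makes the play periodic. Some agent state $\sigma$ occurs in at least $k=\lceil\sqrt n\ln^2n\rceil$ of these pairs. The agent's next state is determined before the head is drawn. So, for fixed $\sigma$, the first $k$ heads paired with $\sigma$ exist and are distinct with probability at most $e^{-k(k-1)/(2n)}$. Sum this over $\sigma$.

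*Many collisions.* Call $e_i$ a *collision* if its head was visited before, and *ordinary* otherwise. Each $e_i$ with $i\le N$ is a collision with conditional probability at most $N/n$. Since $\binom NK(N/n)^K\le(eN^2/(nK))^K$, we may assume that $\Gamma$ has at most $K$ collisions.

*A lucky run.* A *run* is a sequence $e_i,\dots,e_j$ in which all edges except possibly the last are ordinary. Its edges are played at consecutive stages. Let $X_i$ be the payoff of $e_i$ minus $v_0$ if $e_{i-1}$ exists and is ordinary, and let $X_i=0$ otherwise. In the first case the tail of $e_i$ is new, so its output is uniform and independent of the agent's action. Thus the $X_i$ are supermartingale differences bounded by 1. By Azuma's inequality, a sum of $k$ consecutive terms exceeds $\varepsilon k/4+J$ with probability at most $e^{-\varepsilon J/2}$. We may therefore assume that every run of length $k$ in $\Gamma$ has total payoff at most $(v_0+\varepsilon/4)k+J+1$.

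Suppose that $e_j$ follows $e_i$ on a path or cycle of $\Gamma$. If $e_i$ is ordinary then $j>1$. If $e_{j-1}$ is ordinary too, both edges discover the tail of $e_j$, so $j=i+1$. Each collision therefore causes at most two breaks between runs. It follows that every path or cycle of length $k$ in $\Gamma$ has total payoff at most
$$(v_0+\varepsilon/4)k+G,\qquad G=(2K+1)(J+1).$$
In particular, cycles longer than $h=\lceil4G/\varepsilon\rceil$ have mean at most $v_0+\varepsilon/2$.

Now suppose that $e_i$ completes a cycle of length at most $h$. Its head then reaches its tail along fewer than $h$ earlier edges. Such a route follows ordinary edges until it meets the tail of a collision or the tail of $e_i$. Every state has at most one ordinary incoming edge. So, while there are at most $K$ collisions, at most $(K+1)h$ heads are possible. A cycle of length at most $h$ thus appears with probability at most $N(K+1)h/n=n^{-\kappa}(\ln n)^{O(1)}$.

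If none appears, then $S_t\le(v_0+\varepsilon/2)t+G$ as long as the play stays in $\Gamma$. For $\beta>1/2$ we apply (1). For $\beta\le1/2$ we first replace the payoffs after the first $N$ stages by zero, which changes $U^\beta$ by at most $\gamma^N=o(1)$. □

**Proof of Theorem 1.** An automaton with $k$ states, all reachable, has $(k-1)!$ distinct labellings that fix the initial state. So automata with at most $s$ states define at most
$$\sum_{k\le s}\frac{k^{bk}a^k}{(k-1)!}=e^{(b-1)s\ln s+O(s)}\tag{3}$$
strategies. For $s\le(1-\eta)s^*$ this is at most $n^{(1-\eta)\kappa+o(1)}$.

For $w\le w^*-1$ there are at most $2(ab)^w\le(\ln n)/a$ words of length at most $w$. A window strategy is an automaton with these words as states, and there are at most $n^{(\ln a)/a}\le n^{1/e}$ such strategies. As $1/e<\kappa$, Lemma 2 and a union bound settle both cases.

Lemma 2 did not use $a\ge2$. The last claim follows by applying it to the payoff $1-u$, with $A$ reduced to one action that attains $v_0$. □

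## 4 Constructing small near-optimal strategies

Slightly above the limits of Theorem 1, almost the whole best-response payoff becomes available.

**Theorem 3** *With high probability, $\mathrm{Opt}^\beta\ge v^*-\varepsilon$, and $U^\beta\ge\mathrm{Opt}^\beta-\varepsilon$ is achieved both by an automaton with at most $(1+\eta)s^*$ states and by a window strategy of width at most $w^*+2\log_{ab}w^*+2$.*

There are only $n^{O(1)}$ automata of this size. For the limit of the means, the best of them can therefore be found in polynomial time by simulating each one.

We prove the theorem through four lemmas. We may assume that $\eta$ is small enough for $\tau=1-(1+\eta/4)\kappa$ to be positive. Note that $\tau<\min(\beta,1/2)$. Put
$$r=\lceil(\ln\ln n)^2\rceil,\qquad L=\lceil2^{r^{0.8}}\rceil .$$
Then $L$ exceeds every fixed power of $\ln n$, while $L^2=o(2^{r/2})$ and $a^{2r}=n^{o(1)}$. Fix an integer $\ell$, and call a cycle *short* if its length is at most $\ell$.

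### 4.1 Background on short cycles

For a cycle $C$, let $V_j$ be the set of states that reach $C$ in at most $j$ steps. The states of $V_r\setminus V_{r-1}$ are the *entries* of $C$.

**Definition 4** *A cycle is* wide *if it has at least $2^{r/2}$ entries, $|V_r|\le a^{2r}$, and $q_0\notin V_r$.*

Let $\rho<1$ be the extinction probability of the branching process with Poisson($a$) offspring and one ancestor. By the theorem of Kesten and Stigum [1966], the size of generation $j$ divided by $a^j$ converges almost surely, and the limit is almost surely positive on survival.

**Lemma 4** *With high probability, every reachable short cycle is wide. For fixed $v$, the number of wide short cycles with mean at least $v$ is asymptotically Poisson with expectation $\sum_{k\le\ell}(1-\rho^k)c_k(v)$.*

**Proof.** Fix $j$, and condition on the presence of $j$ given disjoint short cycles that avoid $q_0$. Search backwards from them, breadth first. While $n^{o(1)}$ states have been found, the number of unrevealed edges entering the next state is binomial with parameters $an-n^{o(1)}$ and $1/(n-n^{o(1)})$. Up to an error $n^{-1+o(1)}$ in total variation, this number is Poisson($a$), and the tails are distinct, new and different from $q_0$.

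The first $r$ generations of the branching process have expected total size $O(a^r)$. So whp the searches to depth $r$ coincide with independent branching processes, each of size at most $a^{2r}$. Up to probability $o(1)$, a cycle is wide when its process survives and unreachable when it dies out. For a cycle of length $k$, survival has probability $1-\rho^k$.

The expected number of short cycles is $O(1)$. Short cycles through $q_0$, and $j$-tuples of distinct short cycles that are not disjoint, have expected number $O(1/n)$, since they prescribe more edges than freely chosen states. The first claim follows. The outputs are independent of the transitions, so by (2) the $j$-th factorial moment of the count tends to the $j$-th power of the stated expectation. This gives the second claim. □

### 4.2 Reaching a wide cycle

For each entry $z$ of $C$, fix a shortest path to $C$ by a rule that ignores the outputs. Let $\omega^z$ be the infinite word read along this path and then around $C$. It is periodic from position $r$ on.

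**Definition 5** *A* search family *for an infinite word $\omega=(x_t,y_t)_{t\ge0}$ is a set of automata, each with at most $L$ states, some of them marked* armed, *with the following properties.*

1. *From an armed state, the input $y_0y_1\cdots$ produces the actions $x_0x_1\cdots$.*
2. *From any state, on uniformly random input, one of the next $L$ states is armed with probability at least $1-n^{-3}$.*
3. *Two distinct members, started in any states on the same uniformly random input, differ in one of their first $L$ actions with probability at least $1-n^{-3}$.*

Put $T=\lceil n^\tau\rceil$ and $N=(T+1)L$. A strategy *captures* $C$ if its play follows $C$ forever from stage $N+r$ at the latest. By (1), its utility is then at least the mean of $C$ minus $o(1)$. For $\beta=\infty$ it equals that mean.

**Lemma 5** *Condition on a wide short cycle $C$, on the set of edges entering $V_{r-1}$ with their heads, and on the outputs in $V_r$. Suppose that for at least half of the entries $z$ there is a search family for $\omega^z$ with at least $n^{1-\tau}$ members. Then some member of these families captures $C$ with probability $1-o(1)$, uniformly in the conditioning.*

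**Proof.** The remaining heads are independent and uniform on the $n'=n-|V_{r-1}|$ states outside $V_{r-1}$. The remaining outputs are independent and uniform. Let $m\ge2^{r/2-1}$ be the number of families. Trim each to $f=\lceil n^{1-\tau}\rceil$ members, and put $p=T/n'$.

A *trial* of an automaton is a stage $t>L$ at which it is armed. Whether $t$ is a trial is determined before $q_t$ is drawn. For $P$ in the family of $z$, let $E(z,P)$ be the event that, for some $t\le N$,

- $t$ is one of the first $T$ trials of $P$, and $q_t=z$;
- the states $q_0,\dots,q_{t-1}$ are distinct and lie outside $V_r$.

By property 1, $P$ then captures $C$. Let $Z$ count the events that occur.

*First moment.* Until it repeats a state or enters $V_r$, the play can be generated from two independent sequences, one of uniform outputs and one of uniform states outside $V_{r-1}$. Call this the *free play*. By property 2, whp it has at least $T$ trials by stage $N$. Its first $N$ states are distinct and avoid $V_r$ with probability $1-O(N(N+|V_r|)/n)=1-o(1)$. Different values of $t$ give disjoint events, so $\Pr[E(z,P)]=(1-o(1))p$, and this is at most $p$. Hence $\mathbb EZ=(1-o(1))mfp\to\infty$.

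*Different entries.* Condition on the play of $P$ up to its success at stage $t$. Run a member $P'$ of the family of $z'$ until it repeats an opponent state, enters $V_r$, or reaches stage $N$. Each edge that it uses either belongs to the path of $P$ or is newly revealed. A new edge takes it to $z'$ at one of its first $T$ trials with probability at most $p$. If $z'\ne z$, no edge on the path of $P$ enters $z'$. So both events occur with probability at most $p^2$.

*The same entry.* If $z'=z$ and $P'\ne P$, then $P'$ may also arrive by the last edge of $P$. Tracing its route backwards leaves two cases.

In the first, a new edge takes $P'$ to one of $q_{t-L+1},\dots,q_{t-1}$. This has conditional probability at most $NL/n'\le2L^2p$.

In the second, $P'$ traverses the last $L$ edges of $P$. Then $P'$, from one of its states, reproduces the actions of $P$ on the input $y_{t-L}\cdots y_{t-1}$. By property 3, the free play of $P$ contains such a stretch before stage $N$ with probability at most $NLn^{-3}\le p^2$.

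Thus both events occur with probability at most $(2L^2+2)p^2$. Altogether,
$$\mathbb EZ^2\le\mathbb EZ+(mfp)^2+mf^2(2L^2+2)p^2=(1+o(1))(\mathbb EZ)^2,$$
because $L^2=o(m)$. Chebyshev's inequality gives $Z>0$ whp. □

### 4.3 Searching with few states

We need a search family almost as large as the count (3) allows. We use a standard device from the enumeration of automata (see [Domaratzki *et al.*, 2002]): the transitions on one letter are fixed, and all the others are free.

**Lemma 6** *For large $n$, every word $\omega^z$ of a short cycle has a search family of at least $n^{1-\tau}$ automata, each with at most $(1+\eta)s^*$ states.*

**Proof.** Let the cycle have length $k\le\ell$, and write $\omega^z=(x_t,y_t)_{t\ge0}$. Name two of the agent's actions 0 and 1, so that 1 occurs on the cycle. Name one of the opponent's actions 0. For a constant $d$ chosen below, put
$$W=\left\lfloor\frac{(1+\eta/2)s^*}{d+6}\right\rfloor,\qquad h=\lceil\log_bW\rceil,\qquad h'=\lceil\log_2W\rceil,\qquad K=h'+r+\ell .$$
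Call the numbers $0,\dots,W-1$ *tracks*. A member is specified by maps $g_{j,y}$ from tracks to tracks, one for each $1\le j\le d$ and $y\in B\setminus\{0\}$. It repeats five phases.

1. *Marker.* Play $10^K1$, ignoring the input.
2. *Selection.* Play 1 for $h$ stages. A fixed surjection turns the $h$ inputs into a track. This takes at most $2W$ states.
3. *Mixing.* Play 1 for $d$ stages. At the $j$-th of them, input 0 keeps the track, and input $y\ne0$ applies $g_{j,y}$. This takes $dW$ states.
4. *Spelling.* Play the $h'$ binary digits of the track. The state is the string still to be played, so this takes at most $4W$ states.
5. *Following.* In state $i$, where $0\le i<r+k$, play $x_i$. On input $y_i$ go to state $i+1$, with $r+k$ identified with $r$. On any other input, restart the marker.

The first state of phase 5 is armed, which gives property 1. The number of states is at most $(d+6)W+O(r)\le(1+\eta)s^*$. The number of members is
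$$W^{(b-1)dW}=n^{\kappa(1+\eta/2)d/(d+6)-o(1)},$$
which exceeds $n^{1-\tau}$ if $d$ is large enough.

Phases 1–4 together last $R=O(r)$ stages. From any state, with probability at least $1/2$, the marker restarts within $R+1$ stages. The automaton is armed $R$ stages later. Repeating this over blocks of $2R+1$ stages gives property 2.

Let $P$ and $P'$ differ in $g_{j,y}(i)$. Suppose that both select track $i$ and then read $0^{j-1}y0^{d-j}$. They then spell different tracks. From any state, $P$ goes through phases 1–4 with such inputs within $2R+1$ stages with probability at least $\frac12b^{-h-d}=\Omega(1/\ln n)$.

On this event the actions of $P$ and $P'$ differ. Indeed, outside the marker a member plays at most $h'+r+\ell-1<K$ consecutive zeros. So if $P'$ copies the marker of $P$, it is in its own marker at the same stages, and it goes on to spell a different track. Repetition over blocks gives property 3. □

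### 4.4 Searching with a narrow window

A window can hold $(ab)^w$ words, but the opponent's moves supply only $b^w$ possibilities. The agent must therefore store information in its own moves, an idea known from games with bounded recall [Peretz, 2012]. Let $w=2\mu$ be the least even integer that is at least $w^*+2\log_{ab}w^*$.

**Lemma 7** *Condition on all transitions, and on the outputs along a wide short cycle $C$. With high probability, for at least half of its entries $z$, the word $\omega^z$ has a search family of at least $n$ window strategies of width $w$.*

**Proof.** Identify $A$ with the integers modulo $a$. Name two of the opponent's actions 0 and 1, so that 1 occurs on $C$. Call $\omega=\omega^z$ *tame* if

- it has no $\mu$ consecutive letters with output 0, and
- equal blocks of $\mu$ letters in $\omega$ are followed by equal letters.

*Most entries are tame.* The first $r$ outputs of $\omega$ are independent and uniform. A block of zero outputs has fewer than $\ell$ letters in the periodic part. So the first condition fails with probability at most $rb^{\ell-\mu}$.

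Consider equal blocks that start at positions $i<j$. If $i+\mu\ge r+\ell$, periodicity makes the next letters equal. Otherwise the first block contains at least $\mu-\ell$ random outputs, each required to equal a later output, and by periodicity we may take $j<r+\ell$. Revealing the outputs from right to left shows that the second condition fails with probability at most $(r+\ell)^2b^{\ell-\mu}$.

Both bounds are $o(1)$. By Markov's inequality, whp at least half of the entries have tame words. Fix a tame $\omega$.

*A base strategy.* Pad the initial history with letters $(0,0)$, so that the states are the $(ab)^w\le L$ full windows. Let $\Omega_t$ be the window that precedes letter $t$ of $\omega$ in the word $(0,0)^{w-1}(0,1)\,\omega$. The base strategy has three rules.

- If the last $\mu$ outputs are 0, play 0.
- In the window $\Omega_t$, play the action of letter $t$ of $\omega$.
- In every other window, called *plain*, play $x_t=x_{t-w}+\mathbf 1[y_{t-1}=1]$, where $t$ is the current stage.

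No $\Omega_t$ ends in $\mu$ zero outputs, so the first two rules do not conflict. The second rule is well defined. For $t<\mu$, the number of leading zero outputs distinguishes $\Omega_t$ from all the others. For $t\ge\mu$, the last $\mu$ letters determine the next one.

*Almost all windows are reachable.* Put $c=\lceil\sqrt w\rceil$. Start from $\mathbf 0=(0,0)^w$ and feed in $(c+2)w$ uniform inputs. From stage $w$ on, the outputs in the window are uniform, and there are at most $w+r+\ell$ distinct windows $\Omega_t$. So all windows at stages $w,\dots,(c+2)w$ are plain, except with probability
$$O(cw)\bigl(b^{-\mu}+(w+r+\ell)b^{-w}\bigr)=o(1).$$

Compare this with the process that always uses the third rule from stage $w$ on. Given the first $w$ and the last $w$ inputs, its last $w$ actions are independent. Each is a constant plus a Binomial$(c,1/b)$ variable, modulo $a$. Such a variable takes each value with probability $1/a+O(e^{-\Omega(c)})$, since it is a lazy walk on a cycle of fixed length. Hence the final window of this process takes each value with probability at most $(1+o(1))(ab)^{-w}$.

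The two processes agree whp. So the base strategy can reach $(1-o(1))(ab)^w$ plain windows from $\mathbf 0$ within $(c+2)w$ steps. Among them is a set $S$ of windows, all at the same distance from $\mathbf 0$, with
$$|S|=\Omega\bigl((ab)^w/w^{3/2}\bigr)\ge\log_2n .$$

*The family.* For each subset of $S$, form a member by adding 1 to the action in the windows of that subset. Let $\Omega_0$ be armed. Property 1 holds by the second rule.

The input $0^{\mu+w}$ takes every member from every window to $\mathbf 0$, and a further input 1 arms it. Suppose that two members differ at a window of $S$. A shortest route from $\mathbf 0$ to that window under the base strategy meets no other window of $S$. Both members can be led along it, and they then act differently.

These input words have length $O(w^{3/2})$, so each has probability $L^{-o(1)}$. Repetition over blocks gives properties 2 and 3. □

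**Proof of Theorem 3.** The expected number of short cycles is $O(1)$. Lemmas 5–7 and a union bound therefore give, for each fixed $\ell$:

$$\text{whp every wide short cycle is captured by a strategy of each required kind.}\tag{4}$$

Put $v^\pm=v^*\pm\varepsilon/3$. The number of words of length $k$ with a given empirical distribution $\pi$ lies between $(k+1)^{-ab}e^{kH(\pi)}$ and $e^{kH(\pi)}$. By compactness, distributions with mean at least $v^+$ have entropy bounded away from $\ln b$ from below. So $kc_k(v^+)$ decays exponentially. On the other hand, mixing a maximizer in Definition 3 with a little of the uniform distribution gives mean above $v^-$ and entropy above $\ln b$. So $c_k(v^-)\to\infty$.

Given $\xi>0$, the counts of Section 2 and Lemma 4 now let us choose $\ell$ so that the following hold with probability at least $1-\xi-o(1)$:

- no cycle longer than $\ell$, and no path longer than $\ln^2n$, has mean at least $v^+$;
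- some wide short cycle has mean at least $v^-$;
- every reachable short cycle is wide.

Let $v\ge v^-$ be the largest mean of a wide short cycle. Every play then satisfies $S_t\le\max(v,v^+)t+\ln^2n$. By (1), $\mathrm{Opt}^\beta\le v+2\varepsilon/3+o(1)$. By (4), strategies of both kinds earn at least $v-o(1)$. Since $\xi$ is arbitrary, the theorem follows. □

## 5 Playing an exact best response

In this section $\beta=\infty$, and we assume that $v^*<\max u$, as in the Prisoner's Dilemma. Let $s(M)$ be the least number of states of an automaton with $U^\infty=\mathrm{Opt}^\infty$.

**Theorem 8** *Suppose that $v^*<\max u$. Then*
$$p^*=1-\exp\Bigl(-\sum_{k\ge1}(1-\rho^k)c_k(v^*)\Bigr)$$
*lies strictly between 0 and 1, and*
$$\Pr\bigl[\,|s(M)-s^*|\le\eta s^*\bigr]\to p^*,\qquad \Pr\bigl[s(M)>(\ln n)^{2-\eta}\bigr]\to1-p^* .$$

We begin with a change of measure. Consider $\pi(x,y)=e^{\theta u(x,y)}/Z_\theta$, where $Z_\theta$ normalizes. At $\theta=0$ its entropy is $\ln(ab)$. As $\theta\to\infty$ it tends to the uniform distribution on the maximizers of $u$, whose entropy is below $\ln b$ by our assumption. Fix $\theta>0$ with $H(\pi)=\ln b$.

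Gibbs' inequality says that $H(\pi')+\theta\,\mathbb E_{\pi'}u\le\ln Z_\theta$, with equality only for $\pi'=\pi$. Hence $\mathbb E_\pi u=v^*$. Also $v^*>v_0$, because a constant action against uniform outputs has entropy $\ln b$ and differs from $\pi$.

The *excess* $D(\omega)$ of a word of length $j$ is its total payoff minus $jv^*$. Since $Z_\theta=be^{\theta v^*}$, the product measure satisfies
$$b^{-j}=\pi(\omega)\,e^{-\theta D(\omega)}.\tag{5}$$
Under $\pi$, the excess is a sum of independent, bounded, centered and nonconstant terms. By the Berry–Esseen theorem it lies in any given unit interval with probability $O(j^{-1/2})$. Summing (5) over unit intervals and using (2) gives
$$\mathbb E[\text{number of cycles of length } j \text{ with excess}\ge-1]=O(j^{-3/2}).\tag{6}$$
The same sum gives $c_j(v^*)=O(j^{-3/2})$. As $c_1(v^*)>0$, we obtain $0<p^*<1$.

One more lemma is needed. Put $k_0=(\ln n)^{2-\eta/2}$.

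**Lemma 9** *With high probability, $\mathrm{Opt}^\infty\ge v^*-1/k_0$.*

**Proof.** Put $k=\lceil(\ln n)^{2-\eta/4}\rceil$, $g=k/k_0$ and $\Delta=\sqrt k\ln k$. Then $g/\ln k\to\infty$, $g=o(\sqrt k)$ and $\Delta=o(\ln n)$.

Let $\mathcal W$ consist of the words of length $k$ with excess in $[-g,-g/2]$ in which every cyclic block has excess at least $-\Delta$. By the Berry–Esseen theorem, the first condition has $\pi$-probability at least $k^{-1/2}$ for large $n$. By Hoeffding's inequality, the second fails with probability at most $k^2e^{-2\ln^2k}$. Let $Y$ count the cycles labelled from $\mathcal W$. By (2) and (5),
$$\mathbb EY=\Omega\bigl(e^{\theta g/2}k^{-3/2}\bigr)\to\infty .$$

Condition on one such cycle $C$ with its labels. Any other such cycle that meets $C$ consists of edges of $C$ and one or more *ears*. An ear is a sequence of edges outside $C$ that starts and ends on $C$ and has no inner state on $C$. The sequence of ears determines the cycle.

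An ear of length $j$ has at most $k^2n^{j-1}$ choices of states. For given states and labels it is present with probability at most $n^{-j}b^{1-j}$. Its word has excess at least $-\Delta$, so by (5) the sum of $b^{-j}$ over its possible words is at most $e^{\theta\Delta}$. The sum of the probabilities of all possible ears is therefore at most $\alpha=k^3be^{\theta\Delta}/n=o(1)$.

The ears of one cycle share no edges and no inner states, so their probabilities multiply. The expected number of other cycles counted by $Y$ that meet $C$ is thus at most $\sum_{i\ge1}\alpha^i=o(1)$. Disjoint cycles occur independently. Hence $\operatorname{Var}Y\le(1+o(1))\mathbb EY$, and whp $Y\ge\mathbb EY/2$.

It remains to reach one of these cycles. There is a constant $\nu>0$ such that whp at least $\nu n$ states are reachable [Carayol and Nicaud, 2012]. By symmetry, a given set of $k$ states whp contains a reachable one. Conditioning on a cycle through these states amounts to overwriting their outputs and some of their outgoing edges. This preserves any route up to its first visit to the set. So the expected number of unreachable cycles counted by $Y$ is $o(\mathbb EY)$. By Markov's inequality, whp one of the cycles is reachable, and its mean is at least $v^*-g/k$. □

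**Proof of Theorem 8.** Fix $\ell$, and let $E$ be the event that some wide short cycle has mean at least $v^*$. By Lemma 4, $\Pr[E]$ has a limit as $n\to\infty$, and this limit tends to $p^*$ as $\ell\to\infty$. By (6), except with probability $O(\ell^{-1/2})$, every cycle with excess at least $-1$ is short. Assume this, together with (4) and the conclusions of Theorem 1 and Lemmas 4 and 9. Call a reachable cycle *optimal* if its mean is $\mathrm{Opt}^\infty$.

*Suppose that $E$ holds.* By (4), $\mathrm{Opt}^\infty\ge v^*$. An optimal cycle has nonnegative excess, so it is short, wide and captured. Thus $s(M)\le(1+\eta)s^*$. Theorem 1 with $\varepsilon<v^*-v_0$ gives $s(M)>(1-\eta)s^*$.

*Suppose that $E$ fails.* We claim that every optimal cycle is longer than $k_0$. Otherwise, by Lemma 9, one of them has excess at least $-1$, and so is short and wide. Its mean is at least $v^*-1/k_0$ and belongs to a fixed finite set. For large $n$ the mean is then at least $v^*$, contrary to the failure of $E$.

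Next, every best-response automaton traverses an optimal cycle at consecutive stages. Its play eventually repeats a closed walk of mean $\mathrm{Opt}^\infty$, and the first repetition of an opponent state in this walk closes a cycle. The rest of the walk splits into reachable cycles, none with mean above $\mathrm{Opt}^\infty$. So the first cycle is optimal.

Put $\zeta=(v^*-v_0)/2$, and fix an automaton and a starting state. By Azuma's inequality, at most $b^je^{-\zeta^2j/2}$ inputs of length $j$ make it produce a word with mean at least $v_0+\zeta$. The expected number of cycles labelled by these words is at most $e^{-\zeta^2j/2}$.

For automata with at most $(\ln n)^{2-\eta}$ states there are $e^{o(k_0)}$ choices of automaton and starting state. Summing over these and over $j>k_0$ shows that whp none of them traverses a cycle longer than $k_0$ with mean at least $v_0+\zeta$. Hence $s(M)>(\ln n)^{2-\eta}$ when $E$ fails, except with probability $o(1)$.

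Letting $n\to\infty$ and then $\ell\to\infty$ completes the proof. □

## 6 Conclusions

Against random opponents, and for a patient agent that accepts an arbitrarily small loss, the $n$ states of Carmel and Markovitch's best response can be reduced to $(1+o(1))s^*$. With a constant fraction fewer states, knowledge of the opponent is asymptotically worthless. Windows behave in the same way at width about $\log_{ab}\ln n$.

The lower bounds concern deterministic strategies that start at the opponent's initial state. They do not cover a learner that keeps randomizing, which may find a short cycle by chance. They are also asymptotic, and make no prediction for opponents as small as those of the original experiments.

Two gaps remain. The window threshold is located only up to an additive $O(\ln\ln\ln n)$. In the second case of Theorem 8 we prove only a lower bound on the size of an exact best response. The results of Ding *et al.* [2015] suggest that the true size there is $(\ln n)^{3+o(1)}$, but we have not proved this.

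## References

[Addario-Berry *et al.*, 2020] L. Addario-Berry, B. Balle, and G. Perarnau. Diameter and stationary distribution of random $r$-out digraphs. *Electronic Journal of Combinatorics*, 27(3), 2020.

[Ben-Porath, 1993] E. Ben-Porath. Repeated games with finite automata. *Journal of Economic Theory*, 59:17–32, 1993.

[Carayol and Nicaud, 2012] A. Carayol and C. Nicaud. Distribution of the number of accessible states in a random deterministic automaton. In *Proceedings of STACS*, 2012.

[Carmel and Markovitch, 1998] D. Carmel and S. Markovitch. Model-based learning of interaction strategies in multi-agent systems. *Journal of Experimental and Theoretical Artificial Intelligence*, 10(3):309–332, 1998.

[Chapuy and Perarnau, 2023] G. Chapuy and G. Perarnau. Short synchronizing words for random automata. In *Proceedings of SODA*, 2023.

[Ding *et al.*, 2015] J. Ding, N. Sun, and D. B. Wilson. Supercritical minimum mean-weight cycles. arXiv preprint, 2015.

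[Domaratzki *et al.*, 2002] M. Domaratzki, D. Kisman, and J. Shallit. On the number of distinct languages accepted by finite automata with $n$ states. *Journal of Automata, Languages and Combinatorics*, 7(4):469–486, 2002.

[Gilboa, 1988] I. Gilboa. The complexity of computing best-response automata in repeated games. *Journal of Economic Theory*, 45:342–352, 1988.

[Kesten and Stigum, 1966] H. Kesten and B. P. Stigum. A limit theorem for multidimensional Galton–Watson processes. *Annals of Mathematical Statistics*, 37:1211–1223, 1966.

[Lehrer, 1988] E. Lehrer. Repeated games with stationary bounded recall strategies. *Journal of Economic Theory*, 46:130–144, 1988.

[Levínský *et al.*, 2020] R. Levínský, A. Neyman, and M. Zelený. Should I remember more than you? Best responses to factored strategies. *International Journal of Game Theory*, 49, 2020.

[Mathieu and Wilson, 2013] C. Mathieu and D. B. Wilson. The min mean-weight cycle in a random network. *Combinatorics, Probability and Computing*, 22(5):763–782, 2013.

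[Papadimitriou, 1992] C. H. Papadimitriou. On players with a bounded number of states. *Games and Economic Behavior*, 4:122–131, 1992.

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

[Peretz, 2012] R. Peretz. The strategic value of recall. *Games and Economic Behavior*, 74:332–351, 2012.
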